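# On the Price of the Adjoint in In-Context Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) showed that a Transformer can run an unrolled algorithm, LISTA-VM, that recovers an $S$-sparse vector from $y=X\beta^*$ at a linear rate even though the $N\times d$ matrix $X$ changes with every prompt. They also observed that the classical LISTA-CP fails when trained for the same task. The two algorithms differ in one operation: LISTA-VM multiplies by the adjoint $X^\top$. We determine, up to logarithmic factors, what this operation is worth to any algorithm that accesses a Gaussian $X$ through matrix–vector products. With $A\lesssim\sqrt{S/\log d}$ adjoint products, exact recovery takes $\tilde\Theta\big(S+\frac{Sd}{N(A+1)}\big)$ products with $X$. With $A\asymp\sqrt{S\log d}$, the cost falls to $\Theta(S)$. The lower bound also covers approximate recovery. In particular, LISTA-CP on varying matrices needs $\Omega(Sd/N)$ layers to halve its initial error, however it is trained. We complement this with one choice of LISTA-CP weights that converges for every incoherent matrix, so its failure is a matter of depth.

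## 1 Introduction

A common explanation of in-context learning (ICL) is that the forward pass of a Transformer runs an optimization algorithm on the prompt (von Oswald et al., 2023; Bai et al., 2023). Liu et al. (2025) develop this view for sparse recovery. Their Transformer implements LISTA-VM, a learning-to-optimize (L2O) algorithm whose error decays geometrically with the number of layers.

Their main distinction from classical L2O is generalization across measurement matrices. LISTA-CP (Chen et al., 2018) multiplies the residual $X\beta-y$ by a learned matrix, whereas LISTA-VM first multiplies it by $X^\top$. In their experiments, LISTA-VM handles a fresh $X$ in every instance. LISTA-CP trained on varying matrices stays at about the loss of the zero predictor. These experiments do not tell us whether the cause is the training, the architecture, or the information available to the network. We therefore ask:

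> *How many multiplications by $X^\top$ does sparse recovery need, and how many multiplications by $X$ does it take to replace them?*

Our main contributions are as follows.

- First, we give algorithms that recover every $S$-sparse vector exactly under the restricted isometry property (RIP). With $A$ adjoint products, they use $O\big(S+\frac{Sd\log d}{N(A+1)}\big)$ forward products. With $O(\sqrt{S\log d})$ adjoint products, they use only $O(S)$. The standard exact-recovery guarantees for greedy methods use order $S$ adjoint products.

- Second, we prove a lower bound against all adaptive randomized algorithms. For Gaussian $X$ and $A\lesssim\sqrt{S/\log d}$, an algorithm with at most $c\frac{Sd}{N(A+1)}$ forward products has relative error at least $\frac12d^{-3A}$. Thus both the trade-off and the location of its drop near $A=\sqrt S$ are optimal up to a factor $\log d$.

- Third, we show that LISTA-CP on varying matrices is possible but slow. It needs $\Omega(Sd/N)$ layers for an accuracy that LISTA-VM reaches in $O(\log S)$ layers, and polynomially many layers suffice.

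## 2 Related Works

**L2O Algorithms for Sparse Recovery.** Gregor and LeCun (2010) introduced LISTA. Chen et al. (2018) and Liu et al. (2019) proved linear convergence for a fixed matrix. The latter also bound the best rate of LISTA-CP among parameter choices that produce no false positives. Ada-LISTA (Aberdam et al., 2022) and LISTA-VM handle varying matrices, and both apply the adjoint of the current matrix in every layer. We know of no earlier proof that this is necessary.

**Matrix–Vector Complexity.** Query lower bounds are known for principal components (Simchowitz et al., 2018) and linear regression (Braverman et al., 2020). Boullé et al. (2024) and Halikias et al. (2026) study computation without the adjoint. The closest result is due to Dereziński et al. (2026): an orthogonal $n\times n$ system needs $\Omega(n)$ forward products when the adjoint is unavailable. Sparse recovery with known support is a system in $S$ unknowns, so bounds of this kind account for $S$ products. Our bound has the additional factor $d/N$, which is the cost of finding the support, and it allows a positive adjoint budget.

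**Adaptive Sensing and Greedy Methods.** Arias-Castro et al. (2013) show that adaptive noisy measurements cannot locate weak coordinates, because the sensing energy must be shared among all coordinates. Our lower bound builds on this idea. Their setting has independent noise and bounds the expected error, while we have no noise and need exponentially small success probabilities. Hard signals with geometrically decreasing blocks appear in Do Ba et al. (2010). Our algorithm is a stagewise pursuit (Donoho et al., 2012), and its accounting follows the analysis of orthogonal matching pursuit by Zhang (2011) and Cohen et al. (2017). Jain et al. (2011) earlier used hashing to speed up the correlation step of a pursuit.

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for standard basis vectors, and $\Phi=X/\sqrt N$. The matrix $\Phi_U$ consists of the columns indexed by $U$. All projections are orthogonal, and $P^\perp=I-P$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We assume $S\le N\le d$ and $d\ge2$.

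### 3.1 Decoders

**Definition 3.1 (Decoder).** An *$(F,A)$-decoder* receives $y=X\beta^*$ and outputs $\hat\beta\in\mathbb R^d$. It accesses $X$ through at most $F$ *forward queries* $v\mapsto Xv$ and at most $A$ *adjoint queries* $w\mapsto X^\top w$, in any order. Each query and the output may be any Borel function of $y$, the earlier answers, and an independent random seed.

There is no limit on computation, memory or precision. Any pre-training that is independent of the test instance is part of the seed.

### 3.2 LISTA-type Algorithms as Decoders

Let $\mathcal S_\theta$ denote soft thresholding, and let $\beta^{(1)}=0$. The two update rules are

$$\begin{aligned}
\text{LISTA-CP:}\quad&\beta^{(k+1)}=\mathcal S_{\theta^{(k)}}\big(\beta^{(k)}-(D^{(k)})^\top(X\beta^{(k)}-y)\big),\\
\text{LISTA-VM:}\quad&\beta^{(k+1)}=\mathcal S_{\theta^{(k)}}\big(\beta^{(k)}-\tfrac1{2N+1}M^{(k)}X^\top(X\beta^{(k)}-y)\big).
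\end{aligned}$$

With $K$ layers and weights fixed before $X$ is drawn, LISTA-CP is a $(K,0)$-decoder and LISTA-VM is a $(K,K)$-decoder. In the Transformer of Liu et al. (2025), the attention keys supply the forward product and the attention values supply the adjoint product.

## 4 Sparse Recovery with Few Adjoint Products

This section gives our constructions, first for general decoders and then for LISTA-CP.

### 4.1 Exact Recovery

**Assumption 1.** We have $\|X\|\le3\sqrt d$, and $\|\Phi_U^\top\Phi_U-I\|\le1/10$ whenever $|U|\le1000S$.

A Gaussian matrix satisfies Assumption 1 with probability at least $1-Ce^{-cN}$ when $N\ge CS\log(ed/S)$ (Foucart and Rauhut, 2013, Chapter 9).

**Theorem 4.1 (Upper bounds).** For each of the following budgets there is a polynomial-time $(F,A)$-decoder that, for every $X$ satisfying Assumption 1 and every $S$-sparse $\beta^*$, outputs $\beta^*$ with probability at least $1-1/d$:

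(a) any integer $A\ge0$, and $F=C\big(S+\frac{Sd\log d}{N(A+1)}\big)$;

(b) $A=C\sqrt{S\log d}$ and $F=CS$.

*Proof idea.* We use a pursuit in which a step of *level* $m$ looks for $O(m)$ columns that correlate with the residual. A doubling rule keeps the sum of all levels at most $8S$, whatever the dynamic range of $\beta^*$. Steps of high level are therefore rare, and each can be given its own adjoint query. Steps of low level need only coarse correlations, so one random sketch of $X$ serves all of them. Building the sketch from forward queries gives (a), and building it from adjoint queries gives (b). The proof is in Appendix B.1.

### 4.2 LISTA-CP Can Handle Varying Matrices

**Proposition 4.2.** Let $\gamma=1/(32Sd^3)$ and $b>0$. There are LISTA-CP weights and thresholds, depending only on $N,d,S,b$, with the following property. Suppose every entry of $\Phi^\top\Phi-I$ is at most $1/(8S)$ in absolute value, and $\beta^*$ is $S$-sparse with $\|\beta^*\|_1\le b$. Then for every $k\ge 0$, after $K=2Ndk$ layers,

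$$\|\beta^{(K+1)}-\beta^*\|_1\le b\,(1-\gamma/2)^k.$$

Two consecutive layers with opposite weights cancel to first order, and their second-order term applies one entry of $X^\top$. This is in the spirit of the register programs of Ben-Or and Cleve (1992). The proof is in Appendix B.2. We have not optimized the polynomial.

## 5 Limits of Sparse Recovery with Few Adjoint Products

We now show that Theorem 4.1 is nearly optimal and that the slowdown in Proposition 4.2 must be polynomial.

### 5.1 Sparse Vector Estimation

Set $s=\lfloor S/(4(A+1))\rfloor$ and $\eta=d^{-3}$. The hard prior is

$$\beta^*=\sum_{l=0}^A\eta^l\beta_l,\qquad\beta_l=x_l+\eta g_l.\tag{1}$$

The blocks $\beta_l$ are independent. The vector $x_l$ is uniform among the vectors in $\{0,\pm1\}^d$ with $s$ nonzero entries. Given its support $T_l$, the vector $g_l$ is uniform in the unit ball of $\mathbb R^{T_l}$. Thus $\beta^*$ is bounded and $S$-sparse.

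**Theorem 5.1 (Lower bound).** Suppose that

$$S\ge C(1+A^2\log d)\qquad\text{and}\qquad F\le c\,\frac{Sd}{N(A+1)}.$$

Let $X$ be Gaussian, and draw $\beta^*$ independently from (1). Then every $(F,A)$-decoder satisfies, with probability at least $0.99$,

$$\|\hat\beta-\beta^*\|\ge\tfrac12\,d^{-3A}\|\beta^*\|.$$

*Main difficulty and proof idea.* We show that each adjoint query uncovers at most one block of (1). The difficulty is that earlier adjoint answers also give exact linear equations in the current block. The small perturbation $\eta g_l$ limits their effect to a factor $d^{O(A)}$ in probability. To absorb this factor, we must show that forward queries find a block with probability at most $e^{-cs}$.

Comparing with an experiment in which the block is deleted fails, because adaptive queries can align with the sum of its coordinates. Instead we delete a random half of the coordinates and double the other half, as in Maurey's empirical method (Pisier, 1981). Each coordinate is restored once the queries have concentrated on it. This changes the likelihood by only a small exponential factor, and it makes the deleted half invisible until it is found by blind search. The proof is in Appendix C.1.

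**Remark 1 (LISTA-CP versus LISTA-VM).** Take $A=0$ and $S\ge C$. Every LISTA-CP network with $K\le cSd/N$ layers has relative error at least $1/2$ with probability $0.99$. Momentum, learned nonlinearities and additional memory do not change this. Now let $N=CS^2\log d\le d$, the sample size of Liu et al. (2025). LISTA-VM then halves its $\ell_1$ error bound in every layer with high probability (Appendix B.2). It reaches relative error below $1/2$ on the same prior in $O(\log S)$ layers, while LISTA-CP needs $\Omega(d/(S\log d))$.

**Remark 2 (How many layers need the adjoint).** In the range of Theorem 5.1, relative error below $\varepsilon$ requires $A\ge\log(1/(2\varepsilon))/(3\log d)$. LISTA-VM uses $O(\log(S/\varepsilon))$ adjoint products. For $\varepsilon\le 1/S$, this count can be reduced by at most a factor $O(\log d)$, even if the number of forward products grows to $cSd/(N(A+1))$.

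**Remark 3 (Label prediction).** For a fresh standard Gaussian query $\xi$, the prediction $\xi^\top\hat\beta$ has mean squared error $\|\hat\beta-\beta^*\|^2$. Theorem 5.1 therefore bounds the prediction loss of these decoders as well.

### 5.2 The Trade-off for Exact Recovery

The additive term $S$ in Theorem 4.1 is necessary by a standard type of symmetry argument, given in Appendix C.2.

**Proposition 5.2.** Let $X$ be Gaussian, and let $\beta^*$ be uniform on the unit sphere of the first $S$ coordinates. If $F+A\le S-2$, then every $(F,A)$-decoder has $\hat\beta\ne\beta^*$ almost surely.

Let $F^*(A)$ be the least $F$ for which some $(F,A)$-decoder recovers each fixed $S$-sparse vector exactly, with probability at least $2/3$ over a Gaussian $X$ and the seed. Theorems 4.1 and 5.1 and Proposition 5.2 immediately give the following.

**Corollary 5.3.** Suppose $S\ge C\log d$ and $N\ge CS\log(ed/S)$. Then

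$$\begin{aligned}
c\Big(S+\frac{Sd}{N(A+1)}\Big)\le F^*(A)&\le C\Big(S+\frac{Sd\log d}{N(A+1)}\Big)&&\text{if }0\le A\le c\sqrt{S/\log d},\\
cS\le F^*(A)&\le CS&&\text{if }C\sqrt{S\log d}\le A\le S/2.
\end{aligned}$$

**Remark 4 (The drop at $\sqrt S$).** Let $N\asymp S\log d$ and $d\ge S^2$. Without the adjoint, recovery takes $\tilde\Theta(d)$ forward products, nearly as many as reading the whole matrix. The cost decreases like $1/A$ to $\tilde\Theta(d/\sqrt S)$. Multiplying the adjoint budget by a further $O(\log d)$ then removes the dependence on $d$ altogether.

**Remark 5 (Scope).** Theorem 5.1 covers the algorithm implemented by the Transformer of Liu et al. (2025). It does not cover arbitrary Transformers, which can form matrix–matrix products. Some assumption such as Gaussianity is needed: if $X$ has entries $\pm1$, the single query $(1,3,9,\dots)$ reveals all of $X$. Our constants are too large to apply to experiments at $d=20$.

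## 6 Conclusion

We quantified the advantage of LISTA-VM over LISTA-CP on varying measurement matrices by pricing the adjoint product. Below about $\sqrt S$ adjoint products, the number of forward products needed for exact recovery is $\tilde\Theta(S+Sd/(N(A+1)))$. Above that point, $O(S)$ suffice. Two factors of $\log d$ remain open: one in the forward cost, and one in the location of the drop.

## References

- A. Aberdam, A. Golts, M. Elad. Ada-LISTA: Learned solvers adaptive to varying models. *IEEE TPAMI*, 2022.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei. Transformers as statisticians. *NeurIPS*, 2023.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.
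- N. Boullé, D. Halikias, S. Otto, A. Townsend. Operator learning without the adjoint. *JMLR*, 2024.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
- A. Cohen, W. Dahmen, R. DeVore. Orthogonal matching pursuit under the restricted isometry property. *Constr. Approx.*, 2017.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
- D. Donoho, Y. Tsaig, I. Drori, J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2012.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
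- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- D. Halikias, M. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
- P. Jain, A. Tewari, I. Dhillon. Orthogonal matching pursuit with replacement. *NeurIPS*, 2011.
- J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
- R. Liu, R. Zhou, C. Shen, J. Yang. On the learn-to-optimize capabilities of Transformers in in-context sparse recovery. *ICLR*, 2025. arXiv:2410.13981.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory*, 2011.

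# Supplementary Materials

## A Table of Notations

| Notation | Definition |
|---|---|
| $F$, $A$ | Numbers of forward and adjoint queries |
| $m$ | Level of a pursuit step |
| $s$, $\eta$ | Block sparsity and scale ratio in (1) |
| $P$, $Q$ | Projections onto the spans of forward and adjoint queries |
| $\lambda$ | Threshold on $P_{jj}$ above which coordinate $j$ is marked |
| $\mu$ | Reference measure: Gaussian in $X$, Lebesgue in $y$ |

## B Deferred Proofs in Section 4

### B.1 Proof of Theorem 4.1

We first analyze a deterministic pursuit with full access to $\Phi$, and then implement it with queries.

The pursuit maintains a set $T$, initially empty. Its residual $r$ is the component of $y/\sqrt N$ orthogonal to the columns of $\Phi_T$. A *step of level $m$* adds to $T$ the set

$$J=\{j:|\langle\Phi_j,r\rangle|\ge\tau\},\qquad\tau=\frac{\|r\|}{10\sqrt m}.$$

The step *succeeds* if the new residual has norm at most $\|r\|/2$, and *fails* otherwise. Steps are grouped into *rounds*. A round starts at level 1, doubles the level after each failure, and ends after two consecutive successes. When $r=0$, the current round ends and the pursuit outputs the least-squares solution on $T$.

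**Lemma B.1.** Under Assumption 1, the pursuit outputs $\beta^*$, and the levels of its steps sum to at most $8S$. At a step of level $m$, at most $440m$ indices satisfy $|\langle\Phi_j,r\rangle|\ge\tau/2$.

*Proof.* We maintain by induction that every level is at most $2S$ and that the sum of the levels, including that of the next step, is at most $8S$.

*Counting.* If $|U|\le1000S$, then $\|\Phi_U^\top r\|^2\le1.1\|r\|^2$. Hence such a set $U$ contains at most $440m\le880S$ indices with correlation at least $\tau/2$. Since this holds for every $U$, there are at most $440m$ such indices in total. In the same way $|J|\le110m$. Therefore $|T|\le880S$ before and after the step.

*One step.* Let $b$ be $\beta^*$ with its entries in $T$ set to zero, and let $U=\operatorname{supp}b$. The Gram matrix of $\Phi_{T\cup U}$ has spectrum in $[0.9,1.1]$. So does its Schur complement $H$ on $U$. Since $\|r\|^2=b_U^\top Hb_U$ and $\Phi_U^\top r=Hb_U$,

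$$0.9\|b\|^2\le\|r\|^2\le1.1\|b\|^2,\qquad\|\Phi_U^\top r-b_U\|\le0.1\|b\|.\tag{2}$$

Let $I$ index the $m$ largest entries of $b_U$ in absolute value, or all of them if there are fewer. Put $\sigma_m(b)=\|b_{I^c}\|$. By (2),

$$\|b_{I\setminus J}\|\le\sqrt m\,\tau+0.1\|b\|\le0.205\|b\|.$$

The vector $b'$ after the step thus satisfies $\|b'\|^2\le\sigma_m(b)^2+0.043\|b\|^2$. If the step fails, (2) gives $\|b'\|^2>\frac{0.9}{4.4}\|b\|^2$, and hence

$$\sigma_m(b)^2>0.16\|b\|^2.\tag{3}$$

Two successes, on the other hand, multiply $\|b\|^2$ by at most $\frac{1.1}{16\cdot0.9}<0.08$.

*One round.* Suppose a round reaches level $m\ge2$. Then (3) held at level $m/2$ for the vector $b$ of that moment, so more than $m/2$ nonzero entries remained at the start of the round. If the round ends at level $m$, the final vector has squared norm below $0.08\|b\|^2<\sigma_{m/2}(b)^2$. It is obtained by zeroing entries of $b$, so the round removed more than $m/2$ nonzero entries. Both conclusions also hold for $m=1$.

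A round has at most two steps at each level, so its levels through level $m$ sum to less than $4m$. A completed round therefore costs at most 8 per entry removed. The current round costs at most 8 per entry remaining at its start. This proves the induction claim and termination. When $r=0$, (2) gives $b=0$, so least squares returns $\beta^*$. ∎

*Proof of Theorem 4.1.* Fix a cutoff $m_0>0$. To execute a step, it suffices to know a vector $\hat h$ with $\|\hat h-\Phi^\top r\|_\infty\le\tau/4$. Indeed, the set $\{j:|\hat h_j|\ge3\tau/4\}$ contains $J$ and has at most $440m$ elements. We obtain these columns by forward queries, and compute $J$ and the new residual exactly. All steps together use at most $3520S$ such queries.

At each step of level $m>m_0$, we obtain $\Phi^\top r$ by an adjoint query. There are fewer than $8S/m_0$ such steps. If $m_0<1$, there are no other steps.

Otherwise we use a single matrix $G$ with $M$ columns and independent $\mathcal N(0,1/M)$ entries. For fixed vectors $p,q$ and $0<t<1$, polarization and the chi-square tail bound give

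$$\mathbb P\big(|p^\top GG^\top q-p^\top q|>t\|p\|\|q\|\big)\le4e^{-Mt^2/8}.\tag{4}$$

The residuals of the deterministic pursuit do not depend on $G$. We may therefore apply (4) to all of the at most $8Sd$ pairs of a residual and an index. If all these estimates are accurate, the decoder follows the deterministic pursuit by induction. The decoder aborts if it would exceed its budget.

(a) Take $m_0=8S/(A+1)$ and $G\in\mathbb R^{d\times M}$. Obtain $\Phi G$ with $M$ forward queries, and set $\hat h=G(\Phi G)^\top r$. Apply (4) with $p=e_j$, $q=\Phi^\top r$ and $t=\frac1{120}\sqrt{N/(dm_0)}$. Since $\|q\|\le3\sqrt{d/N}\|r\|$, the error is at most $\tau/4$. The choice $M=\lceil Cm_0(d/N)\log d\rceil$ gives total failure probability at most $1/d$.

(b) Take $m_0=\sqrt{S/\log d}$ and $G\in\mathbb R^{N\times M}$. Obtain $\Phi^\top G$ with $M$ adjoint queries, and set $\hat h=\Phi^\top GG^\top r$. Apply (4) with $p=\Phi_j$, $q=r$ and $t=1/(50\sqrt{m_0})$. Now $M=\lceil Cm_0\log d\rceil$ suffices, and $M+8S/m_0\le C\sqrt{S\log d}$. ∎

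### B.2 Proof of Proposition 4.2

For $i\in[N]$ and $j\in[d]$, let $B_{ij}=e_je_i^\top\Phi$. Then $B_{ij}^2=\Phi_{ij}B_{ij}$, so $\sum_{i,j}B_{ij}^2=\Phi^\top\Phi$. Two layers with threshold zero and $D^\top=\pm\sqrt{\gamma/N}\,e_je_i^\top$ multiply the error $z=\beta-\beta^*$ by $I-\gamma B_{ij}^2$.

A sweep through all pairs $(i,j)$ takes $2Nd$ layers and multiplies $z$ by $\Gamma=\prod_{i,j}(I-\gamma B_{ij}^2)$. Put

$$L=\sum_{i,j}\|B_{ij}^2\|\le\sqrt d\,\|\Phi\|_F^2\le2d^{3/2}.$$

Expanding the product gives

$$\|\Gamma-I+\gamma\Phi^\top\Phi\|\le e^{\gamma L}-1-\gamma L\le\gamma^2L^2\le\frac\gamma{8S}.$$

Thus $\Gamma=(1-\gamma)I+\gamma E$, where $|E_{ij}|\le1/(4S)$ for all $i,j$.

Suppose that before the sweep, $z$ is supported on $\operatorname{supp}\beta^*$ and $\|z\|_1\le\rho$. Give the last layer of the sweep the threshold $\theta=\gamma\rho/(4S)$. Since $\|\gamma Ez\|_\infty\le\theta$, all entries outside the support are set to zero. The new error has $\ell_1$ norm at most $(1-\gamma)\rho+2S\theta=(1-\gamma/2)\rho$. Induction from $\rho=b$ completes the proof. ∎

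The last paragraph also applies to one LISTA-VM layer with $M^{(k)}=\frac{2N+1}NI$, taking $\gamma=1$ and $E=I-\Phi^\top\Phi$. This is the argument of Chen et al. (2018) and Liu et al. (2025). It gives the rate quoted in Remark 1, because a Gaussian matrix meets the entrywise condition with high probability when $N\ge CS^2\log d$.

## C Deferred Proofs in Section 5

We use the standard Gaussian conditioning lemma (see Bayati and Montanari, 2011).

**Lemma C.1.** Let a deterministic procedure query a Gaussian matrix $X$ adaptively. Let $P$ and $Q$ project onto the spans of the forward and adjoint queries answered so far. Given the transcript, $XP$ and $QX$ are known, and $Q^\perp XP^\perp$ is distributed as $Q^\perp X'P^\perp$ for an independent Gaussian $X'$.

*Proof.* Each new answer reveals the component of $Q^\perp XP^\perp$ in a subspace determined by the past. Orthogonal components of a standard Gaussian are independent, so the claim follows by induction. ∎

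### C.1 Proof of Theorem 5.1

Put $n=F+3$ and $\lambda=\kappa s/N$, where $\kappa\le2^{-11}$ is an absolute constant fixed at the end of the proof of Lemma C.4. By choosing the constants of the theorem after $\kappa$, we may assume

$$C_0(1+A\log d)\le s\le d/4,\qquad\lambda\le2^{-11},\qquad2n\le2^{-11}\lambda d,\tag{5}$$

with $C_0$ as large as we wish. In particular, $s$ and $d$ are large.

We first add a small noise, so that transcripts have densities. Let $\zeta\sim\mathcal N(0,I_N)$ be independent of everything else. Say that a decoder *succeeds* if $\|\hat\beta-\beta^*\|<\frac12\eta^A\|\beta^*\|$.

**Lemma C.2.** Suppose that for every $\nu\in(0,\eta^{A+1}]$, every deterministic $(F,A)$-decoder given $X\beta^*+\nu\zeta$ succeeds with probability at most $0.01$. Then Theorem 5.1 holds.

*Proof.* Fix a decoder and its seed. It is then a finite list of Borel rules, the $i$th of which maps the history to the type and vector of the next action.

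Let $\delta>0$. By Lusin's theorem, there are compact sets $K_i$ such that the restriction of the $i$th rule to $K_i$ is continuous, and the noiseless run stays in these sets with probability at least $1-\delta$. Precede the $i$th rule by a Borel nearest-point map onto $K_i$, and abort if a budget would be exceeded. The new rule agrees with the old one on $K_i$ and is continuous at every point of $K_i$.

Hence, with probability at least $1-\delta$, the noisy run of the new decoder converges to the noiseless run of the old one as $\nu\to0$. Success is an open condition, so Fatou's lemma bounds the noiseless success probability by $0.01+\delta$. Let $\delta\to0$ and average over the seed. ∎

Fix such a $\nu$ and a deterministic decoder. We make three normalizations.

1. We replace the signal by $\beta=2\eta^{-1}e_1+\beta^*$, so that $y=X\beta+\nu\zeta$. The decoder first queries $e_1$ and subtracts the added term. This lets us treat the top block like the others.
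2. The decoder makes exactly $A$ adjoint queries $w_1,\dots,w_A$, and they are orthonormal.
3. The decoder submits its output as a last forward query.

There are now at most $n-1$ forward queries. Let $P^{(a)}$ project onto the span of those made before the $(a+1)$th adjoint query, or of all of them if $a=A$. Set $P^{(-1)}=0$. Then

$$\|\hat\beta-\beta^*\|\ge\|(P^{(A)})^\perp\beta\|.\tag{6}$$

A projection $P$ *marks* coordinate $j$ if $P_{jj}>\lambda$. It *exposes* $x_l$ if it marks at least $s/64$ coordinates of $T_l$, or if $\|Px_l\|^2\ge s/4$. Both properties persist when the range of $P$ grows.

Let $u_l=\beta-\eta^l\beta_l$. Let $R_{a,l}$ be the $a\times s$ matrix with rows $w_i^\top X_{T_l}$, $i\le a$. For $0\le a\le l\le A$, define the following events:

- $\mathcal U_{a,l}$: the projection onto $\operatorname{range}P^{(a)}+\mathbb Ru_l$ does not expose $x_l$.
- $\mathcal D_{a,l}$: $\det(R_{a,l}R_{a,l}^\top)\ge\eta^{2a}$. This holds by convention for $a=0$.
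- $\mathcal V_{a,l}$: $\|(P^{(a-1)})^\perp\beta\|\ge\eta^{l-1}$.
- $\mathcal G$: $\|X\|\le3\sqrt d$, $\|\zeta\|\le3\sqrt d$, and $\|Xx_l\|\le2\sqrt{Ns}$ for every $l$.

Gaussian concentration gives $\mathbb P(\mathcal G^c)\le(A+3)e^{-N/2}$.

**Lemma C.3.** For $1\le a\le l\le A$, we have $\mathbb P(\mathcal U_{a-1,l}\cap\mathcal D_{a-1,l}\cap\mathcal D_{a,l}^c)\le2\eta$.

*Proof.* Condition on the blocks, on $\zeta$, on $X\beta$, and on the transcript before the $a$th adjoint answer. Let $\Pi$ project onto $\operatorname{range}P^{(a-1)}+\mathbb R\beta$. By Lemma C.1, $X^\top w_a$ is conditionally Gaussian with covariance $\Pi^\perp$.

On $\mathcal U_{a-1,l}$ we have $\sum_{j\in T_l}\Pi_{jj}\le s/64+\lambda s+1\le s/4$. The kernel of $R_{a-1,l}$ in $\mathbb R^{T_l}$ has dimension at least $s/2$, so it contains a unit vector $f$ with $\|\Pi f\|^2\le1/2$. Then $\langle f,X^\top w_a\rangle$ has variance at least $1/2$, and its absolute value is below $\eta$ with probability at most $2\eta$.

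Outside this event, the new row has distance at least $\eta$ from the span of the previous rows. The Gram determinant is then multiplied by at least $\eta^2$. ∎

The next lemma is the core of the proof.

**Lemma C.4.** For $0\le a\le l\le A$,

$$\mathbb P(\mathcal G\cap\mathcal D_{a,l}\cap\mathcal V_{a,l}\cap\mathcal U_{a,l}^c)\le130\,d^{9a}e^{-s/4096}.$$

*Proof.* Condition on all blocks other than $\beta_l$, and divide $y$, $\beta$ and $\nu$ by $\eta^l$. Dropping the index $l$, we have $\beta=u+x+\eta g$ with $u$ fixed, $T=\operatorname{supp}x$, and $\nu\le\eta$.

**Step 0: Filtration and densities.** Let $\mathcal F_0$ be generated by $y$ and the transcript through the $a$th adjoint answer, or by $y$ alone if $a=0$. Let $Q$ project onto $\operatorname{span}(w_1,\dots,w_a)$, and put $P_0=P^{(a-1)}$ and $q=\|P_0^\perp u\|$.

Continue the run by querying $u$, and then the decoder's forward queries up to its next adjoint query or the end. Orthonormalize these against all earlier forward queries, and pad the list to exactly $n$ vectors $v_1,\dots,v_n$. Thus $P_0^\perp u=qv_1$. Define

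$$P_k=P_0+\sum_{i\le k}v_iv_i^\top,\qquad\mathcal F_k=\sigma(\mathcal F_0,Xv_1,\dots,Xv_k).$$

This run is a function of $(X,y)$, and $P_{k+1}$ is $\mathcal F_k$-measurable. Let $t$ be the least $k\in\{0,\dots,n-1\}$ such that $P_{k+1}$ exposes $x$, and let $t=n$ if there is none. For fixed $x$, this is a stopping time. On $\mathcal U_{a,l}^c$ we have $t<n$.

Let $\mu$ be the product of the Gaussian law of $X$ and Lebesgue measure in $y$. Conditional expectations under $\mu$ are taken with $y$ fixed. Write

$$\psi(z;\sigma^2)=\frac{e^{-\|Qz\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{a/2}},\qquad\varphi(z;\sigma^2)=\frac{e^{-\|Q^\perp z\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{(N-a)/2}}.$$

For fixed $b$ and $\sigma>0$, the model $y=Xb+\sigma\zeta$ has $\mu$-density $(2\pi\sigma^2)^{-N/2}e^{-\|y-Xb\|^2/(2\sigma^2)}$. By Lemma C.1 and Gaussian convolution, its density on $\mathcal F_k$ is

$$\psi(y-Xb;\sigma^2)\;\varphi\big(y-XP_kb;\ \|P_k^\perp b\|^2+\sigma^2\big).\tag{7}$$

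Call a sequence $p=(p_1,\dots,p_n)$ *admissible* if $p_k$ is $\mathcal F_{k-1}$-measurable, $p_1\in\operatorname{range}P_1$, $p_{k+1}-p_k\in\mathbb Rv_{k+1}$, and $\|p_k\|^2\le s/2$. For such a sequence, define

$$\begin{aligned}
\Lambda_k(p)&=\varphi\big(y-Xu-Xp_k;\ s-\|p_k\|^2\big)\qquad(k\ge1),\\
\Lambda_0(p)&=\varphi\big(y-XP_0(u+p_1);\ s-\|p_1\|^2+(q+\langle v_1,p_1\rangle)^2\big).
\end{aligned}$$

Under $\mu$, the vector $Q^\perp Xv_{k+1}$ is $\mathcal N(0,Q^\perp)$ given $\mathcal F_k$. The same convolution therefore shows that $(\Lambda_k(p))_{k=0}^n$ is a positive martingale.

We also need a perturbation bound. Suppose $\|z\|\le7\sigma\sqrt d$, $\|z'-z\|\le20d^{-2}\sigma$, and $|\sigma'^2-\sigma^2|\le20d^{-2}\sigma^2$. Then

$$|\log\varphi(z';\sigma'^2)-\log\varphi(z;\sigma^2)|\le C/d\le\log2.\tag{8}$$

**Step 1: Removing the exact equations.** Let $\mathcal E_0\in\mathcal F_0$ be the event

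$$q\ge d^3/2,\quad\|XP_0\|\le3\sqrt d,\quad\|Q(y-Xu)\|\le3d,\quad\|y-XP_0u\|\le4q\sqrt d.$$

It does not depend on $x$ or $g$. Let $\mathcal E_x\in\mathcal F_t$ be the event that $\mathcal E_0$ and $\mathcal D_{a,l}$ hold, that $t<n$, and, in case $t\ge1$, that

$$\|XP_t\|\le3\sqrt d,\qquad\|y-Xu\|\le3\sqrt{Ns}.$$

The event of the lemma implies $\mathcal E_x$. Indeed, $\mathcal V_{a,l}$ gives $q\ge d^3-\sqrt s-1$, and $\mathcal G$ gives $\|y-Xu\|\le2\sqrt{Ns}+6\eta\sqrt d$. The other conditions follow from these and $\|X\|\le3\sqrt d$.

Put $\Lambda_*=\varphi(y-XP_0u;q^2)$. On $\mathcal E_0$, each of

$$\Lambda_0(p),\qquad\varphi\big(y-XP_0\beta;\|P_0^\perp\beta\|^2+\nu^2\big),\qquad\varphi\big(y-XP_0u;q^2+9d^2\big)\tag{9}$$

is within a factor 2 of $\Lambda_*$. This follows from (8), since the first argument changes by at most $3d$ and the variance by at most $2q\sqrt d+9d^2$.

Define $L_x=\Lambda_*$ if $t=0$, and

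$$L_x=\varphi\big(y-Xu-XP_tx;\ s-\|P_tx\|^2\big)\quad\text{if }t\ge1.$$

In the second case $P_t$ does not expose $x$, so the variance is at least $3s/4$.

Consider (7) with $b=\beta$, $\sigma=\nu$ and $k=t$. On $\mathcal E_x$, its second factor is at most $2L_x$ for every $g$. For $t=0$ this is (9). For $t\ge1$ it follows from (8), since $P_tu=u$ and the two arguments change by at most $3\eta\sqrt d$ and $2\eta\sqrt s+2\eta^2$.

The average of the first factor over $g$ is at most the supremum of the density of $\eta R_{a,l}g$. Writing $V_k$ for the volume of the unit ball of $\mathbb R^k$, this supremum equals

$$\eta^{-a}\det(R_{a,l}R_{a,l}^\top)^{-1/2}\,V_{s-a}/V_s\le\eta^{-2a}s^{a/2}\le d^{7a}.$$

Consequently, the probability in the lemma is at most

$$2d^{7a}\;\mathbb E_x\int_{\mathcal E_x}L_x\,d\mu.\tag{10}$$

**Step 2: Discarding atypical answers.** For $k\ge1$, set $f_{k,j}=P_{k'}e_j$, where $k'$ is the largest index in $\{1,\dots,k\}$ such that $P_{k'}$ does not mark $j$. Set $f_{k,j}=0$ if there is no such index. Then $\|f_{k,j}\|^2\le\lambda$.

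Let $\mathcal B_x$ be the event that $t\ge1$ and

$$\|Q^\perp XP_tx\|^2>C_1Ns\quad\text{or}\quad\max_{j\in T}\|Q^\perp Xf_{t,j}\|^2>C_1N\lambda.$$

We claim that, for a large absolute constant $C_1$,

$$\int_{\mathcal E_x\cap\mathcal B_x}L_x\,d\mu\le d^ae^{-N}.\tag{11}$$

The substitution $y=Xu+y'$ preserves $\mu$. For fixed $y'$, the run is a procedure that queries the Gaussian matrix $X$, starting with the query $u$. Orthonormalize its forward queries in this order as $\tilde v_1,\tilde v_2,\dots$, and let $\Pi_i$ project onto the first $i$ of them. Each of $P_1,\dots,P_n$ is one of the $\Pi_i$.

In $X\tilde v_i$, replace the component along the earlier adjoint queries by a fresh standard Gaussian, and call the result $h_i$. By Lemma C.1, $h_i$ is $\mathcal N(0,I_N)$ given the past. Also $Q^\perp h_i=Q^\perp X\tilde v_i$. For a fixed vector $f$, it follows that

$$\|Q^\perp X\Pi_if\|\le\|Z_i\|,\qquad Z_i=\sum_{i'\le i}\langle\tilde v_{i'},f\rangle h_{i'}.$$

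For a unit vector $\omega$ and real $\theta$, the process $\exp(\theta\langle\omega,Z_i\rangle-\theta^2\|\Pi_if\|^2/2)$ is a martingale. The maximal inequality and a $1/2$-net of the sphere give, for every $\alpha>0$,

$$\mathbb P\big(\exists i:\ \|\Pi_if\|^2\le\alpha,\ \|Z_i\|^2>C_1N\alpha\big)\le5^Ne^{-C_1N/8}.$$

Apply this with $(f,\alpha)=(x,s)$, and with $(f,\alpha)=(e_j,\lambda)$ for $j\in T$.

On $\mathcal E_x\cap\mathcal B_x$ we have $L_x\le(3\pi s/2)^{-(N-a)/2}$, and $y'$ lies in a ball of volume at most $(18\pi es)^{N/2}$. The integral in (11) is thus at most

$$(3\pi s/2)^{a/2}(12e)^{N/2}(s+1)\,5^Ne^{-C_1N/8}.$$

Since $s\le N$, this proves (11).

**Step 3: Deleting a random half.** Draw independent uniform signs $(\epsilon_j)_{j\in T}$. Let $x^+$ and $x^-$ be the restrictions of $x$ to $\{\epsilon_j=1\}$ and $\{\epsilon_j=-1\}$. Define

$$\Delta_k=\sum_{j\in T}\epsilon_jx_jf_{k,j},\qquad p_k^\epsilon=P_kx+\Delta_k.$$

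The increment at step $k+1$ lies in $\mathbb Rv_{k+1}$, so the norm of $p_k^\epsilon$ is nondecreasing. If its squared norm would exceed $s/2$, freeze the sequence at its previous value, or at zero if this happens at $k=1$. The resulting sequence $p^\epsilon$ is admissible.

Say that a projection $P$ *detects* $x^\pm$ if it marks at least $s/256$ coordinates of $\operatorname{supp}x^\pm$, or if $\|Px^\pm\|\ge\sqrt s/8$. Fix an outcome in $\mathcal E_x\setminus\mathcal B_x$. Let $\Sigma$ be the set of sign vectors for which

1. $P_{t+1}$ detects both $x^+$ and $x^-$;
2. in case $t\ge1$, $\|\Delta_t\|^2\le8\lambda s$ and $\|Q^\perp X\Delta_t\|^2\le8C_1N\lambda s$.

The second condition fails with probability at most $1/4$, by Markov's inequality.

The first condition fails with probability at most $1/9$, by Chebyshev's inequality. To see this, recall that $P_{t+1}$ exposes $x$. If it marks $M\ge s/64$ coordinates of $T$, then with probability at least $8/9$ each half receives at least $(M-3\sqrt M)/2\ge M/4$ of them. Otherwise $\|P_{t+1}x\|\ge\sqrt s/2$. Let $f$ be the unit vector along $P_{t+1}x$. With probability at least $8/9$,

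$$\langle f,x^\pm\rangle=\tfrac12\|P_{t+1}x\|\pm\tfrac12\sum_{j\in T}\epsilon_jx_jf_j\ge\frac{\sqrt s}4-\frac32\ge\frac{\sqrt s}8.$$

Hence $\mathbb P(\Sigma)\ge1/2$. By its definition, $\Sigma=-\Sigma$.

Let $\epsilon\in\Sigma$ and $t\ge1$. For $\theta\in[-1,1]$, set

$$w(\theta)=s-\|P_tx+\theta\Delta_t\|^2,\qquad\rho(\theta)=\|Q^\perp(y-Xu-XP_tx-\theta X\Delta_t)\|^2.$$

Since $\|P_tx\|\le\sqrt s/2$ and $\|\Delta_t\|\le\sqrt s/16$, we have $s/2\le w\le s$. In particular, neither $p^\epsilon$ nor $p^{-\epsilon}$ is frozen by time $t$. The definitions of $\mathcal E_x$, $\mathcal B_x$ and $\Sigma$ give

$$|w'|\le Cs\sqrt\lambda,\quad|w''|\le Cs\lambda,\quad\rho\le CNs,\quad|\rho'|\le CNs\sqrt\lambda,\quad|\rho''|\le CNs\lambda.$$

The function $\ell=-\frac{N-a}2\log(2\pi w)-\frac\rho{2w}$ therefore satisfies $|\ell''|\le2C_2N\lambda=2C_2\kappa s$, where $C_2$ depends only on $C_1$. It follows that $\ell(0)\le\frac12(\ell(1)+\ell(-1))+C_2\kappa s$. Now $e^{\ell(0)}=L_x$ and $e^{\ell(\pm1)}=\Lambda_t(p^{\pm\epsilon})$, so

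$$L_x\le e^{C_2\kappa s}\big(\Lambda_t(p^\epsilon)+\Lambda_t(p^{-\epsilon})\big).$$

By (9), this inequality also holds for $t=0$. Averaging over $\Sigma$ gives

$$L_x\le4e^{C_2\kappa s}\,\mathbb E_\epsilon\big[\Lambda_t(p^\epsilon)\,\mathbf 1\{P_{t+1}\text{ detects }x^-\}\big].$$

For fixed $(x,\epsilon)$, the event $\mathcal E_0\cap\{t<n,\ P_{t+1}\text{ detects }x^-\}$ belongs to $\mathcal F_t$. Detection persists as the projection grows. Optional stopping therefore yields

$$\mathbb E_x\int_{\mathcal E_x\setminus\mathcal B_x}L_x\,d\mu\le4e^{C_2\kappa s}\,\mathbb E_{x,\epsilon}\int_{\mathcal E_0}\Lambda_n(p^\epsilon)\,\mathbf 1\{P_n\text{ detects }x^-\}\,d\mu.\tag{12}$$

**Step 4: The deleted half is rarely detected.** Fix an $\mathcal F_0$-history in $\mathcal E_0$, and define a probability experiment $\mathbb Q$ as follows. Draw $(x,\epsilon)$ from its prior. For $k=1,\dots,n$, draw $Xv_k$ from its conditional law under $\mu$, reweighted by $\Lambda_k(p^\epsilon)/\Lambda_{k-1}(p^\epsilon)$. By (9),

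$$\mathbb E_{x,\epsilon}\,\mathbb E_\mu\big[\Lambda_n(p^\epsilon)\mathbf 1\{P_n\text{ detects }x^-\}\,\big|\,\mathcal F_0\big]\le2\Lambda_*\,\mathbb Q(P_n\text{ detects }x^-).\tag{13}$$

Before freezing, a coordinate $j$ of $x^-$ contributes $x_j(P_ke_j-f_{k,j})$ to $p_k^\epsilon$. This is zero unless $P_k$ marks $j$. So $\mathbb Q$ can be run by a procedure that knows $x^+$ and reads an entry of $x^-$ only when it becomes marked. Given everything this procedure has seen, the remaining nonzero entries of $x^-$ have uniform signs and uniform positions among the unread coordinates outside $\operatorname{supp}x^+$.

By (5), the procedure reads at most $\operatorname{tr}(P_n)/\lambda\le2n/\lambda\le2^{-11}d$ entries. Each is nonzero with conditional probability at most $s/(d-s-2^{-11}d)\le2s/d$. The number $Y$ of nonzero entries read thus satisfies $\mathbb E_{\mathbb Q}e^Y\le e^{s/512}$, and

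$$\mathbb Q(Y\ge s/256)\le e^{-s/512}.$$

If $Y<s/256$, the marked part of $x^-$ has norm below $\sqrt s/16$. Detection then forces $\|P_nx'\|^2\ge s/256$, where $x'$ is the unmarked part. Given $P_n$ and $\operatorname{supp}x'$, we can write $\|P_nx'\|^2=\xi^\top H\xi$. Here $\xi$ is a uniform sign vector, $0\preceq H\preceq I$, and $\operatorname{tr}H\le\lambda s$. With $z$ a standard Gaussian vector,

$$\mathbb Ee^{\xi^\top H\xi/4}=\mathbb Ee^{\langle H^{1/2}z,\xi\rangle/\sqrt2}\le\mathbb Ee^{z^\top Hz/4}=\det(I-H/2)^{-1/2}\le e^{\lambda s/2}.$$

This second case therefore has probability at most $e^{\lambda s/2-s/1024}$. Altogether,

$$\mathbb Q(P_n\text{ detects }x^-)\le2e^{-s/2048}.\tag{14}$$

It remains to integrate $\Lambda_*$. Apply (7) with $b=u$, $\sigma=3d$ and $k=0$. On $\mathcal E_0$, this probability density is at least $(18\pi d^2)^{-a/2}e^{-1/2}\Lambda_*/2$, by (9). Hence

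$$\int_{\mathcal E_0}\Lambda_*\,d\mu\le4d^{2a}.\tag{15}$$

Combining (10)–(15), the probability in the lemma is at most

$$2d^{7a}\big(d^ae^{-N}+64\,d^{2a}e^{C_2\kappa s-s/2048}\big).$$

Choose $\kappa$ so that $C_2\kappa\le1/4096$. Since $N\ge s$, the lemma follows. ∎

*Proof of Theorem 5.1.* Suppose that $\mathcal G$ holds and that none of the events bounded in Lemmas C.3 and C.4 occurs. By (5), this fails with probability at most

$$(A+3)e^{-N/2}+2A^2d^{-3}+130(A+1)^2d^{9A}e^{-s/4096}\le0.01.$$

Note that $\mathcal U_{a,a}$ implies

$$\|(P^{(a)})^\perp\beta\|\ge\operatorname{dist}\big(\beta,\ \operatorname{range}P^{(a)}+\mathbb Ru_a\big)\ge\eta^a\big(\tfrac12\sqrt{3s}-\eta\big)\ge\eta^a.\tag{16}$$

We show by induction on $a$ that $\mathcal D_{a,l}$, $\mathcal V_{a,l}$ and $\mathcal U_{a,l}$ hold for all $l\ge a$. For $a=0$, the first is trivial, and the second follows from $\|\beta\|\ge\eta^{-1}$. For $a\ge1$, the first follows from Lemma C.3, and the second from (16) at index $a-1$. In both cases Lemma C.4 gives the third.

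Finally, (6) and (16) with $a=A$ give $\|\hat\beta-\beta^*\|\ge\eta^A(\frac12\sqrt{3s}-\eta)$. Since $\|\beta^*\|\le(\sqrt s+\eta)/(1-\eta)$, this is at least $\frac12\eta^A\|\beta^*\|$. Lemma C.2 completes the proof. ∎

### C.2 Proof of Proposition 5.2

The decoder can simulate the last $d-S$ columns itself, so we may take $d=S$. Fix the seed and orthonormalize the adjoint queries. Let $H$ be the span of the forward queries and the adjoint answers so far. Then $\dim H\le S-2$ throughout.

Given the transcript, the law of $(X,\beta^*)$ is invariant under $(X,\beta^*)\mapsto(XO^\top,O\beta^*)$ for every orthogonal $O$ that fixes $H$ pointwise. This holds at the start, because these maps preserve $y$. It persists after a forward query, because the maps that fix the query preserve its answer. It persists after an adjoint query, because the answer $h$ transforms as $h\mapsto Oh$, so conditioning on $h$ leaves invariance under its stabilizer. Thus, as long as $\beta^*\notin H$, the component of $\beta^*$ in $H^\perp$ has a uniformly random direction in a space of dimension at least 2.

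We show by induction that $\beta^*\notin H$ almost surely. For a forward query $v$, the event $\beta^*\in H+\mathbb Rv$ has probability zero by the previous paragraph. For an adjoint query, condition also on $\beta^*$. By Lemma C.1, the answer $h$ has a nondegenerate Gaussian component in the nonzero space $(H+\mathbb R\beta^*)^\perp$. So almost surely $h\notin H+\mathbb R\beta^*$, which implies $\beta^*\notin H+\mathbb Rh$.

At the end, $\hat\beta=\beta^*$ would imply $\beta^*\in H+\mathbb R\hat\beta$. This has probability zero for the same reason as for a forward query. ∎
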